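\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\noindent{\bf Proof.}\quad}{\hfill$\square$\vskip 12pt}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\MaxA}{\textsc{MaxAgree}}
\newcommand{\MinD}{\textsc{MinDisagree}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathcal{R}}

\begin{document}

\title{A Dichotomy for the Approximability of\\ Correlation Clustering on $H$-Free Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider correlation clustering with partial information. The input is an unweighted graph whose edges carry signs, and we wish to partition its vertices with the $+$ edges inside the parts and the $-$ edges between them. \MaxA{} maximizes the number of edges so placed, and \MinD{} minimizes the number of the others. Both problems are much easier on complete graphs than on general graphs. For every graph $H$, we determine which behavior occurs when the underlying graph has no induced copy of $H$ and the signs are arbitrary. Let $P_4+sP_1$ be the four-vertex path together with $s$ isolated vertices. If $H$ is an induced subgraph of some $P_4+sP_1$, then \MaxA{} has a PTAS, and \MinD{} can be approximated within $O(\log(s+2))$ in polynomial time and within $2+\epsilon$ in quasi-polynomial time. For every other $H$, \MaxA{} has no PTAS unless $\mathcal{P}=\mathcal{NP}$, and \MinD{} is as hard as on arbitrary weighted graphs, so that every constant factor is $\mathcal{NP}$-hard under the Unique Games Conjecture.\footnote{Approximation factors are written as numbers at least $1$. Our algorithms are randomized and their guarantees hold in expectation. Our reductions are deterministic.}
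\end{abstract}

\section{Introduction}

In the correlation clustering problem of Bansal, Blum and Chawla \cite{BBC}, some pairs of objects have been judged similar ($+$) or dissimilar ($-$), and we look for the partition that best fits these judgments. The judged pairs form the \emph{underlying graph}. A \emph{disagreement} is a $+$ edge between two clusters or a $-$ edge inside one, and every other edge is an \emph{agreement}. The two resulting optimization problems are \MinD{} and \MaxA.

When the underlying graph is complete, \MaxA{} has a PTAS and \MinD{} has a constant-factor approximation \cite{BBC}; factors below $1.39$ are now known \cite{GS}. On general graphs, \MaxA{} can be approximated within $1/0.7818$ \cite{GM} but is APX-hard \cite{CGW}, while \MinD{} is equivalent to minimum multicut and the known factor is $O(\log n)$ \cite{CGW,DEFI}. Tan \cite{Tan} asked whether restricting the edge weights makes general graphs easier, and found that a wide range of weight sets, including $\{-1,0,1\}$, lie in one hardness class. What separates the two settings is therefore the position of the zeros, that is, the underlying graph.

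Few classes of underlying graphs are known to be easy. \MinD{} has constant-factor approximations on complete multipartite graphs \cite{CMSY}, on graphs excluding a minor \cite{DEFI}, and on graphs that become complete after deleting a bounded number of vertices \cite{ZZG}. Rao et al.\ \cite{Rao} recently asked which other classes escape the general lower bounds, and studied random subgraphs of complete graphs. \MaxA{} has a PTAS on complete bipartite graphs \cite{AKPD} and, by a recent theorem of DeHaan and Lee \cite{DL}, on graphs of bounded rank-width.

In this paper we settle the question for every class defined by one forbidden induced subgraph $H$. Complete graphs are the case $H=2P_1$, complete multipartite graphs are the case $H=P_2+P_1$, cographs are the case $H=P_4$, and graphs of independence number less than $s$ are the case $H=sP_1$. Our main result (Theorem \ref{thm:main}) is that both objectives have the same dividing line: \emph{the class is easy exactly when $H$ is an induced subgraph of $P_4+sP_1$ for some $s$}. For every other $H$, \MinD{} stays in the hardness class of general weighted graphs.

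The main work lies in two algorithms for \MinD{} on $(P_4+sP_1)$-free graphs. The first rounds the standard linear program within $O(\log(s+2))$, in time polynomial in $n$ regardless of $s$ (Theorem \ref{thm:lp}). This matches the integrality gap, and it interpolates between the constant factor for complete graphs and the factor $O(\log n)$ for all graphs. The second attains $2+\epsilon$ for every fixed $s$ in quasi-polynomial time, and it also covers all graphs of bounded rank-width (Theorem \ref{thm:two}). It uses the cluster LP of Cao et al.\ \cite{Cao} and the approach through dual separation of Garc\'ia-Soriano and Schohn \cite{GS}, who treated complete graphs; our contribution there is the separation algorithm.

The hardness results and the PTAS follow by short reductions from the two theorems below. A proof of the Unique Games Conjecture has been announced \cite{UG}; we nevertheless state where the conjecture is used.

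\begin{theorem}\label{thm:known}{\bf (\cite{CGW,CKKRS,DEFI})}
On general graphs, unweighted \MaxA{} is $\mathcal{NP}$-hard to approximate within any constant factor below $116/115$. If the Unique Games Conjecture holds, weighted \MinD{} is $\mathcal{NP}$-hard to approximate within any constant factor.
\end{theorem}

\begin{theorem}\label{thm:DL}{\bf (\cite{DL})}
Fix $q$ and $k$. Given a graph of rank-width at most $k$ with one binary constraint over $\{1,\dots,q\}$ on each edge, the problem of labeling the vertices to satisfy as many constraints as possible has a PTAS.
\end{theorem}

\section{Definitions and Notations}

An instance is a simple signed graph $G=(V,E)$ with $n$ vertices and $m$ edges, and $\opt(G)$ is its least number of disagreements. Adjacency, degrees, the neighborhoods $N(u)$ and $N[u]=N(u)\cup\{u\}$, and induced subgraphs all refer to the underlying graph. We write $N^+(u)$ for the set of neighbors of $u$ along $+$ edges. Let $\sigma(u,v)=\pm1$ be the sign of $uv$, with $\sigma(u,v)=0$ if $uv\notin E$. When an argument of $\sigma$ is a set, we sum over it. Throughout, $0<\epsilon\le1$.

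\begin{definition}{(Graph Classes)}
A graph is $H$-free if it has no induced copy of $H$. Let $\G_s$ be the class of $(P_4+sP_1)$-free graphs. The members of $\G_0$ are the cographs.

The cut-rank of $A\subseteq V$ is the rank over $\mathbb{F}_2$ of the adjacency matrix between $A$ and $V\setminus A$. A graph has rank-width at most $k$ if there is a tree with leaf set $V$ and internal degrees $3$ in which every edge splits $V$ into two sets of cut-rank at most $k$. Let $\R_{0,k}$ be the class of these graphs. For $s\ge1$, let $\R_{s,k}$ consist of the graphs $G$ such that $G-N[p]\in\R_{s-1,k}$ for every vertex $p$.
\end{definition}

If $G\in\G_s$ and $s\geq1$, then $G-N[p]\in\G_{s-1}$ for every $p$. Cographs have rank-width at most $1$, so $\G_s\subseteq\R_{s,1}$. A connected cograph with at least two vertices splits into two nonempty parts with all edges between them present \cite{CLS}. Hence, in a connected cograph:
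\begin{enumerate}[(C1)]
\item any two nonadjacent vertices have a common neighbor;
\item if all degrees are at most $t$, where $t\ge1$, there are at most $2t$ vertices.
\end{enumerate}

\begin{definition}{(Metric LP)}
The metric LP minimizes
$$\sum_{uv\in E,\ \sigma(u,v)=1}\xi_{uv}\ +\sum_{uv\in E,\ \sigma(u,v)=-1}(1-\xi_{uv})$$
over pseudometrics $\xi$ on $V$ with values in $[0,1]$. Its value is at most $\opt(G)$.
\end{definition}

\begin{definition}{(Local Pair)}
Let $d$ be a pseudometric on $V$. Distances, lengths, diameters and closed balls $B(v,r)$ refer to $d$. The pair $(G,d)$ is $(s,\Lambda)$-local if every vertex set of diameter at most $\Lambda$ induces a graph in $\G_s$. An edge is short if its length is at most $1$, and long otherwise. We write $N_1(u)$ for the set of neighbors of $u$ along short edges, and $\ell(u)$ for the number of long edges at $u$.
\end{definition}

\begin{definition}{(Cost of a Cluster)}
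The cost $c(S)$ of $S\subseteq V$ is the number of $-$ edges inside $S$ plus half the number of $+$ edges leaving $S$. Given prices $\pi\in\mathbb{Q}^V$, put $\pi(S)=\sum_{v\in S}\pi(v)$. A set $S$ is $\epsilon$-optimal if
$$c(S)-\pi(S)\le(1+\epsilon)c(S^*)-\pi(S^*)\qquad\mbox{for all }S^*\subseteq V.$$
\end{definition}

The number of disagreements of a clustering is the sum of the costs of its clusters. For $u\in S$, let $\err_S(u)=(S\cap N(u))\,\triangle\,N^+(u)$. Counting edges gives
\begin{equation}\label{eq:cost}
2c(S)=\sum_{u\in S}|N^+(u)|-\sigma(S,S)=\sum_{u\in S}|\err_S(u)|.
\end{equation}

\begin{definition}{(Sketch)}
Fix $\eta>0$ and put $q=\lceil2\eta^{-2}\ln(4n)\rceil$. Let $T,R\subseteq V$ and $e=|T\triangle R|$. Among the sequences of $q$ vectors of the form $\pm\sigma(\cdot,v)$, take the lexicographically first whose average, multiplied by $e$, is within $\eta e$ of $\sigma(\cdot,T)-\sigma(\cdot,R)$ in every coordinate. The sketch of $T$ relative to $R$ consists of $R$, $e$ and this sequence.
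\end{definition}

Such a sequence exists by the usual sampling argument \cite{Alt}. The target is a sum of $e$ vectors of the required form, and by Hoeffding's inequality $q$ independent samples from them fail with probability at most $2n\exp(-q\eta^2/2)<1$. For each $R$ there are $n^{O(q)}$ sketches, and a sketch can be computed in time $n^{O(q)}$. If $T$ and $T'$ have the same sketch, then
\begin{equation}\label{eq:sketch}
|\sigma(u,T)-\sigma(u,T')|\le2\eta e\qquad\mbox{for all }u\in V.
\end{equation}

\section{Main Theorems}

Lemmas \ref{lem:facts}--\ref{lem:partition} round the metric LP, Lemmas \ref{lem:rw}--\ref{lem:cluster} give the factor $2+\epsilon$, Lemma \ref{lem:ptas} treats \MaxA, and Lemma \ref{lem:hard} gives the reductions. The theorems follow at the end.

To round the metric LP we need a partition into parts of small diameter that cuts few edges, compared with the total length of the edges. A $-$ edge whose ends are far apart may cost the LP nothing, so such edges have to be removed first. This can create copies of the forbidden graph, although only copies of large diameter. For this reason we work with local pairs. We begin with the case $s=0$, and with graphs in which most edges at each vertex are short.

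\begin{lemma}\label{lem:facts}
Let $(J,d)$ be $(0,30)$-local, with $\ell(u)<\deg(u)/30$ for every vertex $u$. Fix a vertex $v$ and let $D=\deg(v)$. All degrees below are taken in $J$.
\begin{enumerate}[(a)]
\item If $a,b,b'$ is an induced path in $B(v,14)$, then $N_1(a)\subseteq N(b)\cup N(b')$. In particular, $\frac{29}{30}\deg(a)<\deg(b)+\deg(b')$.
\item Let $S\subseteq B(v,14)$ be a connected set of vertices of degree at most $t$. If $w\in B(v,14)$ has degree greater than $3t$ and has a neighbor in $S$, then $w$ is adjacent to all of $S$.
\item Suppose $x$ is joined to $v$ by a path in $B(v,13)$ whose vertices have degree at most $D$. If $d(x,v)>4$, then $\deg(x)\le D/10$.
\end{enumerate}
\end{lemma}

\begin{proof}
The ball $B(v,15)$ induces a cograph.

(a) A vertex of $N_1(a)$ outside $N(b)\cup N(b')$ would extend the path to an induced $P_4$ in this ball.

(b) We have $w\notin S$. If the claim fails, there is an induced path $w,b,b'$ with $b,b'\in S$, and (a) gives $\deg(w)\le3t$.

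(c) Suppose $\deg(x)>D/10$. Put $X=N_1(x)\setminus N(v)$ and $Y=N_1(v)\setminus N(x)$. All edges from $v$ to $N_1(x)$ and from $x$ to $N_1(v)$ are long, so
$$|X|\ge\deg(x)-\ell(x)-\ell(v)>\frac D{30},\qquad |Y|\ge D-\ell(v)-\ell(x)>\frac{14D}{15}.$$
Every vertex of $X$ is at distance more than $2$ from every vertex of $Y$.

If $x$ and $v$ are nonadjacent, then by (C1) they have a common neighbor $z$ on the given path. Applying (a) to the path $x,z,v$ in both directions shows that $X\cup Y\subseteq N(z)$. Either all edges from $z$ to $X$ are long, or all edges from $z$ to $Y$ are. So $\ell(z)>D/30\ge\deg(z)/30$, a contradiction.

If $x$ and $v$ are adjacent, take $w\in X$. Applying (a) to the induced path $w,x,v$ in both directions gives $\deg(w)\le3D$ and $Y\subseteq N(w)$. So $\ell(w)>14D/15>\deg(w)/30$, again a contradiction.
\end{proof}

The next lemma is the central step of the rounding.

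\begin{lemma}\label{lem:cograph}
Let $(G,d)$ be $(0,30)$-local with $M$ long edges. In polynomial time we can find a set of at most $44M$ edges, called abandoned, and a random partition into parts of diameter at most $18$, such that each short edge $uv$ that is not abandoned is cut with probability at most $d(u,v)$.
\end{lemma}

\noindent{\bf Intuition Behind the Proof.} {\em A tree can be partitioned by cutting at random distances from the root, so we look for a tree structure. We use degree as height and build a forest from the bottom up. An edge is kept if the forest path between its ends stays near its upper end $v$. When the path strays, the absence of induced $P_4$'s forces $v$ to be adjacent to many vertices at the place where it strayed. These long edges pay for the edges that we lose.}\vspace{0.7em}

\begin{proof}
While the current graph has a vertex $u$ with $\ell(u)\ge\deg(u)/30$, delete $u$, make it a singleton part, and abandon its edges. Each long edge is counted once, so at most $30M$ edges are abandoned. The remaining graph $J$ satisfies the hypothesis of Lemma \ref{lem:facts}, and from now on we work in $J$. Let $\prec$ order its vertices by nondecreasing degree, and let $J_v^r$ be the subgraph induced by $\{u\preceq v: d(u,v)\le r\}$.

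We build a rooted forest by inserting the vertices in this order. When $v$ is inserted, call a short edge $uv$ with $u\prec v$ \emph{good} if the forest path from $u$ to its current root lies in $B(v,4)$, and \emph{bad} otherwise. Abandon the bad edges, and make $v$ the parent of the root of every tree to which it has a good edge. Forest edges need not be edges of $J$, but they have length at most $4$. At all times the vertex set of each tree is connected by short edges of $J$.

\medskip\noindent\emph{Claim 1. If $y$ is a child of $v$, then $y$ and $v$ are connected in $J_v^5$.}

We use induction on $v$. Let $D=\deg(v)$, and let $uv$ be a good edge with $u$ in the tree of $y$. The forest path from $u$ to $y$ lies in $B(v,4)$. Applying the claim to each of its edges shows that $y$ lies in the component $Q$ of $v$ in $J_v^9$. This component is a connected cograph, and Lemma \ref{lem:facts}(c) applies to each of its vertices.

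Let $C\subseteq Q$ be the component of $y$ in $J_v^5$, and suppose $v\notin C$. Take any $b\in C$. It is not adjacent to $v$, so $b$ and $v$ have a common neighbor $z\in Q$. Since $v\notin C$ we have $d(z,v)>5$, and hence $\deg(z)\le D/10$. Lemma \ref{lem:facts}(a) for the path $v,z,b$ gives $\deg(b)>\frac{29}{30}D-\frac1{10}D>D/10$. Therefore $d(b,v)\le4$, by Lemma \ref{lem:facts}(c).

It follows that every short edge from $C$ to a vertex $\preceq v$ ends in $C$. But $y$ is connected to $v$ by short edges among such vertices. This contradiction proves the claim.

\medskip\noindent\emph{Claim 2. At most $7\ell(v)$ edges are declared bad when $v$ is inserted.}

Let $uv$ be such an edge. Let $x$ be the lowest ancestor of $u$ outside $B(v,4)$, and let $t=\deg(x)$. Then $x\prec v$ and $4<d(x,v)\le8$. By Claim 1, $J$ has a path $P$ from $u$ to $x$ in $B(v,13)$ whose vertices have degree at most $t$. Adding the edge $uv$ and using Lemma \ref{lem:facts}(c) gives $\deg(v)\ge10t$.

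Put $X=N_1(x)\setminus N(u)\subseteq B(v,9)$. As $d(u,x)>3$, we have $|X|\ge t-\ell(x)-\ell(u)>14t/15$. Each vertex of $X$ is adjacent to $x$ but not to $u$, so its degree is at most $3t$ by Lemma \ref{lem:facts}(b) applied to $P$.

Let $S_u$ be the component of $u$ in the subgraph induced by the vertices of $B(v,13)$ of degree at most $3t$. Then $X\subseteq S_u$, and $|S_u|\le6t$ by (C2). Since $\deg(v)>9t$, Lemma \ref{lem:facts}(b) shows that $v$ is adjacent to all of $S_u$. The edges from $v$ to $X$ are long, so $v$ has at least $|S_u|/7$ long edges into $S_u$.

As $u$ varies, the sets $S_u$ are components of nested induced subgraphs, so any two are disjoint or nested. The maximal ones are disjoint, contain all the vertices $u$, and have total size at most $7\ell(v)$. This proves the claim.

\medskip
By Claim 2 there are at most $14M$ bad edges, so at most $44M$ edges are abandoned in all. It remains to partition $J$. Let $\hat J$ be the graph joining $u$ to a proper ancestor $v$ whenever the forest path from $u$ to $v$ lies in $B(v,4)$. It contains all good edges and all forest edges. Let $h(u)$ be the least total length of a path in $\hat J$ from $u$ to its root. Choose $\theta\in[0,1)$ uniformly, delete the edges $uv$ of $\hat J$ with $\lfloor h(u)+\theta\rfloor\ne\lfloor h(v)+\theta\rfloor$, and take the components as parts. A good edge is cut with probability at most $|h(u)-h(v)|\le d(u,v)$.

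Consider a part, and let $w$ be a vertex of least depth in it. An edge of $\hat J$ leaving the subtree of $w$ must end at a proper ancestor of $w$, so the part lies in this subtree. Let $u$ be in the part, so that $|h(u)-h(w)|<1$. If $w$ is a root, then $d(u,w)\le h(u)<1$. Otherwise a shortest path from $u$ to the root leaves the subtree along an edge $ab$, where $b$ is a proper ancestor of $w$. The forest path from $a$ to $b$ passes through $w$, so $wb$ is an edge of $\hat J$, of length at most $4$. Hence $d(u,b)\le h(u)-h(b)<5$ and $d(u,w)<9$. Every part therefore has diameter at most $18$.
\end{proof}

To pass to general $s$ we choose pivots, in the spirit of \cite{ACN}, and remove their neighborhoods. Vertices that survive $s$ nearby pivots form a local cograph. The vertices close to a pivot are handled by the ball carving of Calinescu, Karloff and Rabani \cite{CKR}.

\begin{lemma}\label{lem:partition}
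Let $(G,d)$ be $(s,42)$-local. In time polynomial in the size of $(G,d)$ we can sample a partition into parts of diameter at most $18$ that cuts, in expectation, at most $(46+\ln(s+1))\sum_{uv\in E}d(u,v)$ edges.
\end{lemma}

\begin{proof}
Let $M$ be the number of long edges, which is at most their total length. The case $s=0$ follows from Lemma \ref{lem:cograph}, so let $s\ge1$. We maintain a shrinking set $U$, initially $V$, and a growing set $W$, initially empty. An edge is \emph{live} if it is short, both its ends are in $U$, and at least one end is outside $W$. While there is a live edge, perform the following round, numbered $i=1,2,\dots$.
\begin{enumerate}
\item Let the \emph{center} $x_i$ be a vertex with the most live edges, and let $X_i$ be the set of their other ends.
\item Let the \emph{pivot} $p_i\in X_i$ have the fewest neighbors in $U\setminus B(x_i,2)$, and let $Y_i$ be the set of these neighbors.
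\item Abandon the live edges that meet $Y_i$, and remove $B(x_i,2)\cup Y_i$ from $U$.
\item Add to $W$ every vertex of $U$ that is within distance $11$ of at least $s$ of the centers chosen so far. These vertices also remain in $U$.
\end{enumerate}
Each round removes its center from $U$, so there are at most $n$ rounds. We need three properties.

\emph{At most $M$ edges are abandoned.} Round $i$ abandons at most $|X_i||Y_i|$ edges. By the choice of $p_i$, this is at most the number of edges between $X_i$ and $U\setminus B(x_i,2)$. These edges are long, and they are never counted again because $X_i$ leaves $U$.

\emph{Every ball of radius $5$ contains at most $s$ centers.} Otherwise let $x_i$ be the last of $s+1$ centers in such a ball. At the start of round $i$, a live edge at $x_i$ has an end in $U\setminus W$. This end is within distance $11$ of $s$ earlier centers, contradicting step 4.

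\emph{The final pair $(G[W],d)$ is $(0,30)$-local.} After round $i$ the set $U$ is disjoint from $N[p_i]$, so the pivots are distinct and pairwise nonadjacent. Suppose $P\subseteq W$ has diameter at most $30$ and induces a $P_4$. Let $u\in P$ be a vertex that entered $W$ first, say in round $i$. At that moment all of $P$ was in $U$, so $P$ is disjoint from $N[p_j]$ for all $j\le i$. Some $s$ of these pivots are within distance $12$ of $u$. Together with $P$ they induce a $P_4+sP_1$ of diameter at most $42$, a contradiction.

Apply Lemma \ref{lem:cograph} to $G[W]$, abandoning at most $44M$ more edges. Independently choose a uniform $r\in[3,4]$ and a uniformly random order of the centers. Assign each vertex to the first ball $B(x_i,r)$ containing it, if there is one; this gives one part for each center. Group the unassigned vertices of $W$ according to the partition from Lemma \ref{lem:cograph}, and make all other vertices singletons. Every part has diameter at most $18$.

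Say that a short edge $uv$ is \emph{split} if some ball meets it and the first such ball contains only one end. At most $s$ centers are within distance $4$ of $\{u,v\}$. The $j$th closest of them can split the edge only if it precedes the $j-1$ closer ones and $r$ falls in an interval of length at most $d(u,v)$. So the edge is split with probability at most $d(u,v)\sum_{j\le s}1/j\le(1+\ln s)\,d(u,v)$.

No edge is live at the end. Hence a short edge that is not abandoned lies inside some $B(x_i,3)$ or inside $W$. It can then be cut only if it is split or is cut by the partition of $G[W]$. The expected number of cut edges, counting all long and abandoned edges as cut, is at most
$$46M+(2+\ln s)\sum_{uv\ \mathrm{short}}d(u,v),$$
which is at most the stated bound.
\end{proof}

We turn to the factor $2+\epsilon$, for which it will suffice to find a single $\epsilon$-optimal set. Sampling normally gives only an additive error. We make the error proportional to $c(S)$ by sketching only the difference between $S$ and a positive neighborhood, since by (\ref{eq:cost}) the cost pays for this difference. Running times below omit a factor polynomial in the bit length of the prices.

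\begin{lemma}\label{lem:rw}
For fixed $k$ and $\epsilon$, an $\epsilon$-optimal set in a graph of rank-width at most $k$ can be found in time $n^{O(\log^3n)}$.
\end{lemma}

\begin{proof}
The algorithm of Oum and Seymour \cite{OS} finds in polynomial time a tree witnessing rank-width at most $3k+1$. We balance it in the standard way. Call a subtree a \emph{piece} if at most three tree edges leave it. Starting from the whole tree, split each piece by deleting one node. If at most two edges leave the piece, delete a centroid. Otherwise delete the median of the three nodes at which they leave. The resulting subtrees are pieces, and their size halves every two steps.

Intersecting the pieces and the deleted nodes with $V$ gives a hierarchy of vertex sets of depth $O(\log n)$. Its root is $V$, its leaves are singletons, and every other set is partitioned into at most four children. By symmetry and subadditivity of cut-rank, every set $A$ in the hierarchy has cut-rank at most $9k+3$. Group the vertices of $A$ that have a neighbor outside $A$ into \emph{classes}, according to their neighborhoods outside $A$. There are at most $2^{9k+3}$ classes.

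Let $T\subseteq A$ and let $X$ be a class of $A$. Among the sets $N^+(u)\cap X$, where $u\notin A$ is adjacent to $X$, let $R_X$ minimize $e_X=|(T\cap X)\triangle R_X|$, with ties broken by a fixed rule. The \emph{signature} of $T$ consists of $c(T)$ and, for each class $X$, the number $|T\cap X|$ and the sketch of $T\cap X$ relative to $R_X$.

We compute a list of subsets of each $A$, from the bottom up. The list of a singleton contains both its subsets. For any other $A$, form all unions of one member from the list of each child, and keep one union of largest price for each signature. Output the member of the list of $V$ that minimizes $c-\pi$.

Fix $S^*$. We transform $S=S^*$ into a member of the last list, treating the levels from the bottom up. When we reach a nonsingleton $A$, the set $T=S\cap A$ is one of the unions formed there. We replace it by the union kept for its signature, which does not decrease $\pi(S)$. We have
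$$c(S)=c(T)+c(S\setminus A)-\sigma(S\setminus A,T).$$
So by (\ref{eq:sketch}) the replacement increases $c(S)$ by at most $2\eta\sum_Xe_Xw_X$, where $w_X$ is the number of vertices of $S\setminus A$ adjacent to the class $X$.

The sets on one level are disjoint. A replacement in $A$ preserves the number of neighbors in $S\cap A$ of each vertex outside $A$, because it preserves every $|S\cap X|$. Hence it does not change the numbers $e_{X'}$ and $w_{X'}$ for classes $X'$ of other sets on the level, and we may evaluate all these numbers at the start of the level. At that time $e_X\le|\err_S(u)\cap X|$ for each vertex $u$ counted by $w_X$. The classes on the level are disjoint, so by (\ref{eq:cost}) the sum of $e_Xw_X$ over all of them is at most $2c(S)$.

Each level therefore multiplies $c(S)$ by at most $1+4\eta$. For a suitable $\eta=\Theta(\epsilon/\log n)$ we end with $c(S)\le(1+\epsilon)c(S^*)$ and $\pi(S)\ge\pi(S^*)$. Sketches have length $q=O(\log^3n)$, which gives the running time.
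\end{proof}

\begin{lemma}\label{lem:oracle}
For fixed $s$, $k$ and $\epsilon$, an $\epsilon$-optimal set in a graph of $\R_{s,k}$ can be found in time $n^{O(\log^3n)}$.
\end{lemma}

\begin{proof}
We use induction on $s$, starting from Lemma \ref{lem:rw}. Let $L=\lceil\log_2(n+1)\rceil$ and $\eta=\epsilon/(8L)$. We do the following for every vertex $p$.

Put $A=N[p]$ and $R=N^+(p)\cup\{p\}$. Halve $A$ repeatedly to get a binary hierarchy of height at most $L$. Compute lists as in Lemma \ref{lem:rw}, but now let the signature of a subset $T$ of a set $Y$ in the hierarchy consist of $|T|$, the sum $\sum_{u\in T}|N^+(u)|$, and the sketch of $T$ relative to $R\cap Y$.

If $Y$ has height $j$, then for every $T^*\subseteq Y$ the list of $Y$ contains a set $T$ with the following properties. It has the same size as $T^*$, the same sum, and the same value of $e=|T\triangle(R\cap Y)|$. Its price is no smaller, and
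\begin{equation}\label{eq:height}
|\sigma(u,T)-\sigma(u,T^*)|\le2\eta je\qquad\mbox{for all }u\in V.
\end{equation}
This follows by induction on $j$. The values of $e$ for the two children add up, so their errors total at most $2\eta(j-1)e$, and the replacement at $Y$ adds at most $2\eta e$ by (\ref{eq:sketch}).

Let $c'$ denote cost in $G-A\in\R_{s-1,k}$. For each $T$ in the list of $A$, define prices on $V\setminus A$ by $\pi'(v)=\pi(v)+\sigma(v,T)-\frac12|N^+(v)\cap A|$. Then for all $Z\subseteq V\setminus A$,
$$c(T\cup Z)-\pi(T\cup Z)=c(T)-\pi(T)+c'(Z)-\pi'(Z).$$
Find an $(\epsilon/2)$-optimal set $Z$ in $G-A$ for these prices, and record $T\cup Z$. Finally, output the set minimizing $c-\pi$ among the empty set and all recorded sets.

Let $S^*\ne\emptyset$. By (\ref{eq:cost}), some $p\in S^*$ has $|\err_{S^*}(p)|\le2c(S^*)/|S^*|$. For this $p$ put $T^*=S^*\cap A$ and $Z^*=S^*\setminus A$, and note that $e=|T^*\triangle R|=|\err_{S^*}(p)|$. Let $T$ be the list member found above for $T^*$, and put $S'=T\cup Z^*$. Then $|S'|=|S^*|$ and $\pi(S')\ge\pi(S^*)$. By (\ref{eq:cost}), the symmetry of $\sigma$, and (\ref{eq:height}),
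\begin{align*}
c(S')-c(S^*)&=\tfrac12\big(\sigma(S',T^*)-\sigma(S',T)\big)+\tfrac12\big(\sigma(S^*,T^*)-\sigma(S^*,T)\big)\\
&\le2\eta Le|S^*|\le\tfrac\epsilon2c(S^*).
\end{align*}
The set recorded for $p$ and $T$ has $c-\pi$ at most $c(S')-\pi(S')+\frac\epsilon2c'(Z^*)$. Since $c'(Z^*)\le c(S^*)$, this is at most $(1+\epsilon)c(S^*)-\pi(S^*)$. The recursion has depth $s$ and branching $n^{O(\log^3n)}$.
\end{proof}

The next lemma is essentially known. It combines dual separation, as in \cite{GS}, with the cluster-based rounding of \cite{Cao}. We include the short proof.

\begin{lemma}\label{lem:cluster}
On any signed graph, \MinD{} can be approximated within $2+4\epsilon$ in polynomial time, given an oracle for $\epsilon$-optimal sets.
\end{lemma}

\begin{proof}
If $\opt(G)=0$, the components of the $+$ edges are an optimal clustering. Otherwise we may assume that $K=\opt(G)$ is known, by trying all $m$ values. Run the ellipsoid method on the system
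$$\pi\ge0,\qquad\pi(V)\ge(1+2\epsilon)K,\qquad\pi(S)\le c(S)\ \mbox{ for all }S\subseteq V.$$
If $\pi$ satisfies the first two conditions, some cluster $S^*$ of an optimal clustering has $\pi(S^*)>(1+\epsilon)c(S^*)$. The oracle then returns a set with $\pi(S)>c(S)$. So the method ends with an infeasible subsystem of polynomial size. By LP duality we can compute weights $z_S\ge0$, supported on the sets of this subsystem and the singletons, with $\sum_{S\ni v}z_S\ge1$ for all $v$ and $\sum_Sz_Sc(S)\le(1+2\epsilon)K$.

Give each set an independent exponential arrival time of rate $z_S$, and assign each vertex to the earliest set containing it. For a given edge, let $a$ and $b$ be the total weights of the sets containing exactly one end and both ends. Then $a+b\ge1$. The edge is cut with probability $a/(a+b)\le a$ and is uncut with probability $b/(a+b)\le b$. So the expected number of disagreements is at most $2\sum_Sz_Sc(S)$.
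\end{proof}

For \MaxA{} the optimum lies between $m/2$ and $m$, because one of the two trivial clusterings agrees with half of the edges. An additive error of $\epsilon m$ is therefore enough.

\begin{lemma}\label{lem:ptas}
For fixed $s$, \MaxA{} has a PTAS on $\G_s$.
\end{lemma}

\begin{proof}
We first show by induction that, by adding edges, we can efficiently turn any $G\in\G_s$ into a cograph with at most $(2s+1)m$ edges. This is trivial for $s=0$. Otherwise let $p$ have minimum degree. Turn $G-N[p]$ into a cograph with at most $(2s-1)m$ edges, add $p$ as an isolated vertex, and make each vertex of $N(p)$ adjacent to all other vertices. The result is a cograph containing $G$, and the last step uses at most $n\deg(p)\le2m$ edges.

Take $q=\lceil1/\epsilon\rceil$ labels. Put an equality constraint on each $+$ edge, a disequality constraint on each $-$ edge, and an always satisfied constraint on each added edge. Labeling the clusters of an optimal clustering at random loses at most $m/q\le\epsilon m$ agreements in expectation. Theorem \ref{thm:DL}, with accuracy $\epsilon/(2s+1)$, finds a labeling within an additive $\epsilon m$ of the best one.
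\end{proof}

The reductions use familiar devices: the truncation of weights \cite{CST}, subdivision \cite{DEFI}, expander replacement \cite{PY}, and a split graph construction like the one used for \textsc{Max-Cut} in \cite{ADKL}.

\begin{lemma}\label{lem:hard}
Suppose $H$ is not an induced subgraph of any $P_4+sP_1$.
\begin{enumerate}[(a)]
\item For constants $\lambda$ and $\epsilon$, a $\lambda$-approximation for unweighted \MinD{} on $H$-free graphs gives, by a polynomial-time reduction, a $(\lambda+\epsilon)$-approximation for weighted \MinD{} on all graphs.
\item For some $\epsilon_H>0$, unweighted \MaxA{} on $H$-free graphs is $\mathcal{NP}$-hard to approximate within $1+\epsilon_H$.
\end{enumerate}
\end{lemma}

\begin{proof}
A forest with no induced $K_{1,3}$ and no induced $2P_2$ consists of isolated vertices and at most one other path, which has at most four vertices. So $H$ contains a cycle, an induced $K_{1,3}$, or an induced $2P_2$. In each case we turn a loopless signed multigraph $F$, with $n$ vertices and $m$ edges, into a simple $H$-free instance $G$.

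\emph{$H$ contains a cycle.} Replace each edge by a path with $|V(H)|$ edges. The first edge of the path keeps the old sign and the others are positive. Then $G$ has girth greater than $|V(H)|$. A clustering of $F$ extends at the same cost, by putting the new vertices of each path with its last vertex. Conversely, a path with no disagreement forces its original edge to agree, so restricting a clustering of $G$ to $F$ does not increase its cost.

\emph{$H$ contains an induced $K_{1,3}$.} Replace each vertex $v$ by a positive clique on $\deg(v)$ vertices, and attach one original edge to each of them. Every neighborhood is a clique plus one vertex, so $G$ is $K_{1,3}$-free. Clusterings of $F$ extend at the same cost. Conversely, given a clustering of $G$, move each clique in turn into the cluster holding the largest part of it. Moving $j$ vertices removes at least $j$ disagreements inside the clique and creates at most $j$ outside. So we get a clustering of $F$ of no larger cost.

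\emph{$H$ contains an induced $2P_2$.} Take $K=\lceil n^2/\epsilon\rceil$ copies of each edge and replace each copy by a two-edge path, signed as above. Then join all pairs of original vertices by $+$ edges. The vertex set of $G$ is the union of a clique and an independent set, so $G$ is $2P_2$-free. We have $\opt(G)\le K(\opt(F)+\epsilon)$, and a clustering of $G$ of cost $t$ restricts to a clustering of $F$ of cost at most $t/K$.

(a) These constructions turn a $\lambda$-approximation on $H$-free graphs into a $\lambda(1+\epsilon)$-approximation on multigraphs, the case $\opt(F)=0$ being trivial. Now take a signed graph with $m$ edges, positive weights, and optimum $O>0$. Let $\mu$ be the largest weight such that no clustering agrees with all edges of weight at least $\mu$. By examining components of $+$ edges we can find $\mu$ and a clustering of cost at most $m\mu$, and clearly $O\ge\mu$.

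Put $\delta=\epsilon\mu/m$, and replace each edge of weight $w$ by $\lceil\min(w,m\mu)/\delta\rceil$ parallel edges. This multigraph $F$ has polynomial size, and $\delta\,\opt(F)\le(1+\epsilon)O$. Consider a clustering with $t$ disagreements in $F$. Either its weighted cost is at most $\delta t$, or it disagrees with an edge of weight above $m\mu$. In the second case $\delta t\ge m\mu$, and we use the clustering found earlier. The resulting factor is $\lambda(1+\epsilon)^2$, and rescaling $\epsilon$ proves (a).

(b) By Theorem \ref{thm:known} there is a constant $\epsilon_0>0$ such that minimizing disagreements within an additive $\epsilon_0m$ is $\mathcal{NP}$-hard. This remains true, with a smaller constant, for multigraphs of bounded degree. To see this, use the second construction with each clique replaced by a bounded-degree positive expander, in which every set $P$ of at most half the vertices has at least $2|P|$ edges leaving it \cite{PY}. If $j$ vertices lie outside the largest part, at least $j$ expander edges are cut, so the same argument applies. The number of edges grows by a constant factor.

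On a multigraph $F$ of bounded degree, the first two constructions preserve the optimum and have $O(m)$ edges. The third has at most $3Km$ edges. In each case an additive error of $\epsilon|E(G)|$ on $G$ gives an additive error of $O(\epsilon m)$ on $F$, and (b) follows.
\end{proof}

We can now state our results.

\begin{theorem}\label{thm:lp}
There is an algorithm, with running time polynomial in $n$ and independent of $s$, that approximates \MinD{} on $(P_4+sP_1)$-free graphs within a factor of $O(\log(s+2))$. The integrality gap of the metric LP on these graphs is $\Theta(\log(s+2))$.
\end{theorem}

\begin{proof}
Let $\xi$ be an optimal solution of the metric LP, of value $\Xi$, and put $d=84\xi$. Let $E_0$ be the set of edges with $\xi_{uv}\le1/2$, and let $G_0=(V,E_0)$. A set of diameter at most $42$ induces the same graph in $G_0$ as in $G$, so $(G_0,d)$ is $(s,42)$-local. Output the partition of Lemma \ref{lem:partition}. If $s$ is unknown, try all $s\le n$ and keep the best result.

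An edge of $E_0$ contributes at least $\xi_{uv}$ to $\Xi$, whatever its sign. So at most $84(46+\ln(s+1))\Xi$ edges of $E_0$ are cut in expectation. Any other disagreement is a $+$ edge with $\xi_{uv}>1/2$ or a $-$ edge with $\xi_{uv}\le18/84$. Each of these contributes at least $1/2$ to $\Xi$, so there are at most $2\Xi$ of them.

For the lower bound, note that every graph on $n\le s+3$ vertices lies in $\G_s$. Take a bounded-degree expander of $+$ edges, and add a $-$ edge between every two vertices at least $r$ hops apart. Choose $r=\Theta(\log n)$ so that at most $\sqrt n$ vertices are within $r$ hops of any vertex. Hop distance divided by $r$ and truncated at $1$ has LP value $O(n/\log n)$. On the other hand, a cluster with more than $n/2$ vertices contains $\Omega(n^2)$ negative edges, and a clustering with no such cluster cuts $\Omega(n)$ positive edges.
\end{proof}

\begin{theorem}\label{thm:two}
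For fixed $s$, $k$ and $\epsilon$, \MinD{} on $\R_{s,k}$ can be approximated within $2+\epsilon$ in time $n^{O(\log^3n)}$. This includes all $(P_4+sP_1)$-free graphs and all graphs of rank-width at most $k$.
\end{theorem}

\begin{proof}
Combine Lemmas \ref{lem:oracle} and \ref{lem:cluster}, with $\epsilon/4$ in place of $\epsilon$.
\end{proof}

\begin{theorem}\label{thm:main}
Fix a graph $H$, and consider unweighted correlation clustering with arbitrary signs on $H$-free underlying graphs.
\begin{enumerate}
\item If $H$ is an induced subgraph of $P_4+sP_1$ for some $s$, then \MaxA{} has a PTAS. Moreover, \MinD{} has a constant-factor approximation in polynomial time, and a $(2+\epsilon)$-approximation in quasi-polynomial time for every $\epsilon>0$.
\item Otherwise, \MaxA{} is $\mathcal{NP}$-hard to approximate within some constant factor greater than $1$. Moreover, \MinD{} is as hard to approximate as on general weighted graphs, in the sense of Lemma \ref{lem:hard}(a). Under the Unique Games Conjecture it is $\mathcal{NP}$-hard to approximate within any constant factor.
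\end{enumerate}
\end{theorem}

\begin{proof}
In the first case every $H$-free graph lies in $\G_s$, so Lemma \ref{lem:ptas} and Theorems \ref{thm:lp} and \ref{thm:two} apply. The second case follows from Lemma \ref{lem:hard} and Theorem \ref{thm:known}.
\end{proof}

In particular, assume the Unique Games Conjecture and that $\mathcal{NP}$ has no randomized quasi-polynomial-time algorithms. Then, for every $H$, if \MinD{} on $H$-free graphs is $\mathcal{NP}$-hard to approximate within one constant factor above $2$, it is $\mathcal{NP}$-hard to approximate within every constant factor. We have not shown that the constant $2$ is best possible here, nor that the factor $2+\epsilon$ can be reached in polynomial time.

\end{document}
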